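# A Runge Phenomenon in Instrumental Variable Estimation of Average Partial Causal Effects

Claude

*Autonomous unpublished manuscript*

**Abstract**

The average partial causal effect (APCE) of a continuous treatment can be estimated by a Picard iteration that corrects the APCE at treatment level $x$ with the residual at instrument level $z=x$. We study when this pairing of levels works. Consider an exponential family first stage $p(x|z)\propto h(x)e^{\eta(z)S(x)}$, with the reference level of the instrument outside the range of the treatment. We show that the iteration recovers every smooth APCE if and only if $\eta$ is an affine function of $S$. For a truncated normal first stage, this means a location that is linear in the instrument. Otherwise, although all eigenvalues are positive, the iterates are unbounded unless the initial error continues analytically to a certain complex region. We determine this region and the exact rate of convergence, and show that relabeling the instrument gives a consistent estimator. In an explicit example, even a constant APCE is not recovered.

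## 1. Introduction

An instrumental variable (IV) $Z$ makes it possible to learn the effect of a treatment $X$ on an outcome $Y$ despite unmeasured confounders. For a continuous treatment, Wong (2022) showed that the average partial causal effect (APCE) solves an integral equation. Kawakami et al. (2023) proposed to solve it by the Picard iteration and named the result the N-APCE estimator.

This iteration has an unusual feature. Let $X$ be a subject's years of education and $Z$ those of the subject's mother. The estimated return to the twelfth year of school is then corrected with the residual among subjects whose mothers had twelve years of school. Nothing in the IV model connects these two levels. Any monotone transformation of $Z$ is an equally valid instrument, yet it gives a different iteration. We ask for which first stages, that is, for which distributions of $X$ given $Z$, the pairing works.

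Existing results do not answer this question (Table 1). The classical theorem requires a self-adjoint positive semi-definite operator (Fridman, 1956; Diaz & Metcalf, 1970). Kawakami et al. (2023, Lemma 3.2) state that their operator has these properties, but it has neither for any first stage considered here. Results without self-adjointness assume a resolvent bound (Plato, 1996), which is the property in question. The Landweber–Fridman estimator of Florens et al. (2018) avoids the issue by applying the adjoint operator at each step.

Table 1: What each convergence result relies on: self-adjointness (SA), an assumed resolvent bound (RB), use of the adjoint (AD), or an exponential family first stage (EF).

| | SA | RB | AD | EF |
|---|---|---|---|---|
| Fridman (1956); Diaz & Metcalf (1970) | ✓ | | | |
| Plato (1996) | | ✓ | | |
| Florens et al. (2018) | | | ✓ | |
| This paper | | | | ✓ |

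In this paper, we answer the question for exponential families, the standard class in which the completeness condition for identification is known to hold (Newey & Powell, 2003). We show that $t$ steps of the iteration behave like polynomial interpolation at about $\log t/\log\log t$ nodes chosen by the first stage. The nodes have the Chebyshev distribution exactly when the natural parameter is affine in the sufficient statistic. In every other case, the iteration has the instability that Runge (1901) found for equispaced interpolation.

Several ingredients come from earlier work. For positive definite matrices, the resolvent was written as an average over a determinantal sample by Mutný et al. (2020) and Fanuel et al. (2021). We use the same identity, with total positivity in place of symmetry. Our equilibrium problem is that of the biorthogonal ensembles (Borodin, 1998), and Lemma A.1 adapts their large deviation estimates (Bloom et al., 2017; Butez, 2017). The closest phenomena that we know of are the Runge regions of Gaussian kernel interpolation at prescribed nodes (Platte & Driscoll, 2005) and the analyticity required by eigenfunction expansions of irregular boundary value problems (Hopkins, 1919).

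## 2. Notation and Background

We take $\Omega_X=[0,1]\subseteq\Omega_Z$ as the domains of $X$ and $Z$, and fix a reference point $z_0\in\Omega_Z$.

**IV Model and APCE.** Let $X:=f_X(Z,\boldsymbol H,\boldsymbol u_X)$ and $Y:=f_{Y_1}(X,\boldsymbol u_Y)+f_{Y_2}(\boldsymbol H,\boldsymbol u_Y)$, where $Z,\boldsymbol H,\boldsymbol u_X,\boldsymbol u_Y$ are independent. Under the regularity conditions of Wong (2022), the APCE $\theta(x)=\mathbb E[\partial_xY_x]$ satisfies

$$\mu(z)=(\mathcal K\theta)(z):=\int_0^1k(x,z)\theta(x)\,dx,\tag{1}$$

where $\mu(z)=\mathbb E[Y|Z=z_0]-\mathbb E[Y|Z=z]$ and $k(x,z)=\mathbb P(X\le x|Z=z)-\mathbb P(X\le x|Z=z_0)$.

**Picard Iteration.** From an initial function $\theta_0$ and a step size $\alpha>0$, the scheme is

$$\theta_{t+1}(x)=\theta_t(x)+\alpha\{\mu(x)-(\mathcal K\theta_t)(x)\},\qquad x\in[0,1].\tag{2}$$

Its error is $e_t=\theta-\theta_t=(I-\alpha\mathcal K)^te_0$. We assume $e_0\in L^2[0,1]$. With the usual choice $\theta_0=0$, the initial error $e_0$ is the APCE itself.

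**Norms.** Besides the supremum norm $\|\cdot\|_\infty$, we use

$$\|a\|_*^2=\mathbb V\Big(\int_0^Xa(x)\,dx\ \Big|\ Z=z_0\Big).$$

Thus $\|e_t\|_*$ is the mean square error of the curve $x\mapsto\mathbb E[Y_x]$ up to an additive constant. This norm is weaker than the $L^1$, $L^2$, and supremum norms, so divergence in it implies divergence in all three.

## 3. Region of Convergence

In this section, we determine which APCEs the iteration recovers. All proofs are in Appendix A.

### 3.1. Exponential family first stage

**Assumption 1.** *For $z\in[0,1]\cup\{z_0\}$, the density of $X$ given $Z=z$ is*

$$p(x|z)=\frac{h(x)e^{\eta(z)S(x)}}{M(\eta(z))},\qquad M(y)=\int_0^1h(x)e^{yS(x)}dx,$$

*where $h,S,\eta\in C^\infty[0,1]$ and $h,S',\eta'>0$.*

This covers truncated normal, gamma, and beta models in which the instrument moves one natural parameter. Without loss of generality, $S(0)=0$, $S(1)=1$, $\eta(z_0)=0$, and $h=p(\cdot|z_0)$.

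**Assumption 2.** *$\eta$ has no zero in $(0,1)$.*

For a monotone instrument, this means that $z_0$ is an endpoint of $[0,1]$ or lies outside it. We call $z_0$ *exterior* if $\eta$ has no zero in $[0,1]$. If $\eta>0$ on $(0,1)$, we replace $(\mu,k)$ by $(-\mu,-k)$ throughout. This leaves (1) unchanged and reverses the direction of the step in (2).

**Proposition 3.1.** *Under Assumptions 1 and 2:*

1. *$\mathcal K$ is compact and injective on $L^2[0,1]$. It is neither self-adjoint nor semi-definite.*
2. *$\det[k(x_i,z_j)]>0$ for all increasing tuples of equal length in $(0,1)$. The eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $\mathcal K$ are positive.*
3. *On every finite grid in $(0,1)$ with positive quadrature weights, the discretized iteration converges for all sufficiently small $\alpha>0$.*

With the opposite sign, the first eigenfunction is multiplied by $1+\alpha\lambda_1$ at each step. Our sign convention is therefore the only one that can work.

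**Assumption 3.** *$0<\alpha<2/\lambda_1$.*

This follows from the condition $\alpha<2/\|\mathcal K\|$ of Kawakami et al. (2023). Under Assumptions 1–3, every eigenfunction is damped, and neither the spectrum nor a fixed grid shows any sign of difficulty.

### 3.2. Properties of the iterates

**Equilibrium Measure.** Let $\nu$ be the unique probability measure on $[0,1]$ that maximizes

$$\mathcal E(\nu)=\iint\log\big(|S(x)-S(x')|\,|\eta(x)-\eta(x')|\big)\,d\nu(x)\,d\nu(x').\tag{3}$$

Let $J=\eta([0,1])$, and define

$$U(y)=\int\log|y-\eta(x)|\,d\nu(x),\qquad U^*=\max_JU,\qquad D_\rho=\{y\in\mathbb C:U(y)<\rho\}.$$

The sets $D_\rho$ are open, since $U$ is upper semicontinuous. We call $D_{U^*}$ the *Runge region* of the first stage.

**Level of Analyticity.** Let $w=|\eta|/M(\eta)$, and define $f$ on $J$ by

$$e_0=w\cdot(f\circ\eta).\tag{4}$$

Let $\rho(f)$ be the supremum of all $\rho$ for which some holomorphic function on $D_\rho$ equals $f$ almost everywhere on $J\cap D_\rho$. Finally, let

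$$d(t)=\log t/\log\log t\quad(t\ge16),\qquad d(t)=d(16)\quad(t<16).$$

We obtain the following theorem:

**Theorem 3.2.** *Under Assumptions 1, 2, and 3:*

1. *If $\rho(f)>U^*$, then $\theta_t\to\theta$ uniformly. For both $\|\cdot\|_\infty$ and $\|\cdot\|_*$,*
$$\limsup_{t\to\infty}\frac{\log\|e_t\|}{d(t)}=U^*-\rho(f).$$
2. *If $\rho(f)<U^*$, then $\sup_t\|e_t\|_*=\infty$.*
3. *Suppose that $f$ is meromorphic on $\mathbb C$ with finitely many poles, none in $J$, and let $\zeta$ be a pole at which $U$ is smallest. If $U(\zeta)<U^*$, then for both norms*
$$\lim_{t\to\infty}\frac{\log\|e_t\|}{d(t)}=U^*-U(\zeta)>0.$$

The iteration thus behaves like a power series, with the sets $D_\rho$ in place of discs. In case 3, the error tends to infinity along the whole sequence, so no choice of stopping times tending to infinity avoids it.

The mechanism is an exact formula, equation (8). For $s>0$, it writes $(I+s\mathcal K)^{-1}$ as the expected error of an interpolation at random nodes. The number of nodes is about $d(s)$, and their distribution is close to $\nu$. This gives the upper bounds. For the lower bounds, we use the maximum principle to show that cancellation in the expectation cannot change the profile $U$ of the error.

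## 4. Aligned First Stage

In this section, we determine for which first stages the iteration recovers every smooth APCE.

### 4.1. Condition for convergence

We call the first stage *aligned* if $\eta=\beta_0+\beta_1S$ on $[0,1]$ for some constants $\beta_0,\beta_1$.

**Proposition 4.1.** *Under Assumption 1, the Runge region meets $J$ if and only if the first stage is not aligned. If it is not aligned and $S,\eta$ are real-analytic on $[0,1]$, then $J\setminus D_{U^*}$ is a closed set of measure zero.*

In the aligned case, analyticity of the APCE is not needed:

**Theorem 4.2.** *Under Assumptions 1, 2, and 3, let the first stage be aligned and $z_0$ be exterior. Then $\|e_t\|_*\to0$ for every $e_0\in L^2$. Moreover, for every integer $m\ge0$,*

$$\|e_t\|_\infty\le C_m\,d(t)^{3-m}\|e_0\|_{C^m}.$$

Without alignment, the following holds:

**Theorem 4.3.** *Under Assumptions 1, 2, and 3, let the first stage not be aligned.*

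1. *There is an $e_0\in C^\infty[0,1]$ with $\|e_t\|_*\to\infty$.*
2. *If $S,\eta$ are real-analytic, there is a closed null set, depending only on $S$ and $\eta$, with the following property. Whenever $\sup_t\|e_t\|_*<\infty$, the function $e_0$ agrees almost everywhere with a function that is real-analytic outside this set.*

The two theorems together answer our question.

**Corollary 4.4.** *Under Assumptions 1, 2, and 3, let $z_0$ be exterior and $\theta_0=0$. The following are equivalent:*

1. *The first stage is aligned.*
2. *$\|\theta_t-\theta\|_*\to0$ for every $\theta\in L^2$.*
3. *$\theta_t\to\theta$ uniformly for every $\theta\in C^4$.*
4. *$\liminf_t\|\theta_t\|_*<\infty$ for every $\theta\in C^\infty$.*

### 4.2. Properties of the N-APCE estimator

**Relabeling.** Exactly one increasing bijection of the instrument values in $[0,1]$ aligns a given first stage, namely

$$z\longmapsto S^{-1}\Big(\frac{\eta(z)-\eta(0)}{\eta(1)-\eta(0)}\Big).$$

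It depends on the first stage only and does not affect the validity of the instrument.

**Consistency.** Let $\hat\theta_t$ be the iterates of (2) with $\mu,k$ replaced by estimates $\hat\mu,\hat k$ from $N$ observations, and with exact integration.

**Corollary 4.5.** *Under the conditions of Theorem 4.2, let $\theta,\theta_0\in C^m$ with $m\ge4$. Suppose that $\|\hat\mu-\mu\|_\infty+\|\hat k-k\|_\infty=O_P(N^{-c})$ for some $c>0$. Then, for $t=\lceil N^{c/2}\rceil$,*

$$\|\hat\theta_t-\theta\|_\infty=O_P\big((\log\log N/\log N)^{m-3}\big).$$

## 5. Example

In this section, we compute the Runge region of a first stage with diminishing returns.

**Settings.** Given $Z=z$, let $X$ be normal with location $2z/(1+z)$ and any fixed variance, truncated to $[0,1]$. Generate $X$ as the conditional quantile at a uniform confounder $H$, and let $Y:=X+H$. The APCE is the constant $1$. Take $\theta_0=0$, $z_0\ge1$, and any $\alpha$ satisfying Assumption 3. No change of sign is needed, so (2) is exactly the scheme of Kawakami et al. (2023).

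**Results.** The variable $\chi=(3z-1)/(z+1)$ is an affine function of $y=\eta(z)$ and maps $J$ onto $[-1,1]$. Write $\chi=(u+u^{-1})/2$ with $|u|\ge1$, and let $r=3-2\sqrt2$. Appendix A.8 shows that, up to a common additive constant,

$$U=\log|u-r|,\qquad U^*=\log(1+r).\tag{5}$$

The Runge region contains all of $J$ except its left endpoint. Here $f(y)=-M(y)/y$, whose only pole corresponds to $z_0$. This pole lies in the Runge region exactly when

$$z_0<z^*:=(8\sqrt2-4)/7\approx1.0448.$$

Theorem 3.2 gives three cases:

- If $z_0>z^*$, then $\theta_t\to1$ uniformly.
- If $1<z_0<z^*$, then $\|\theta_t\|_*\to\infty$.
- If $z_0=1$, then $f$ is unbounded near a point of $J\cap D_{U^*}$, and the iterates are unbounded.

In the last case we may take $\Omega_Z=\Omega_X$. The convergence claim of Kawakami et al. (2023, Theorem 3.4) therefore needs further assumptions, even for a linear outcome equation.

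## 6. Conclusion

We have shown that the Picard iteration for the APCE depends on the scale on which the instrument is recorded. For exponential family first stages with an exterior reference point, it recovers every smooth APCE precisely when the natural parameter is affine in the sufficient statistic. Otherwise it has a Runge region, and a unique monotone relabeling of the instrument removes that region.

The rates in Theorem 3.2 are of the form $e^{\pm c\,d(t)}$, so the divergence is slow and may not be visible in short runs. We have not treated interior reference points, estimated relabelings, or first stages outside Assumption 1. Apart from Theorem 4.2, the boundary case $\rho(f)=U^*$ remains open. It includes an aligned first stage with $z_0$ at an endpoint and a non-analytic $f$.

## References

Bloom, T., Levenberg, N., Totik, V., and Wielonsky, F. Modified logarithmic potential theory and applications. *International Mathematics Research Notices*, 2017. arXiv:1502.06925.

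Borodin, A. Biorthogonal ensembles. *Nuclear Physics B*, 536:704–732, 1998.

Butez, R. Large deviations for biorthogonal ensembles and variational formulation for the Dykema–Haagerup distribution. *Electronic Communications in Probability*, 22, 2017.

DeVore, R. A. and Lorentz, G. G. *Constructive Approximation*. Springer, 1993.

Diaz, J. B. and Metcalf, F. T. On iteration procedures for equations of the first kind, $Ax=y$, and Picard's criterion for the existence of a solution. *Mathematics of Computation*, 24:923–935, 1970.

Fanuel, M., Schreurs, J., and Suykens, J. A. K. Diversity sampling is an implicit regularization for kernel methods. *SIAM Journal on Mathematics of Data Science*, 3, 2021.

Florens, J.-P., Racine, J. S., and Centorrino, S. Nonparametric instrumental variable derivative estimation. *Journal of Nonparametric Statistics*, 30:368–391, 2018.

Fridman, V. M. Method of successive approximations for a Fredholm integral equation of the first kind. *Uspekhi Matematicheskikh Nauk*, 11:233–234, 1956.

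Gantmacher, F. R. and Krein, M. G. *Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems*. AMS Chelsea, 2002.

Hopkins, J. W. Some convergent developments associated with irregular boundary conditions. *Transactions of the American Mathematical Society*, 20:245–259, 1919.

Hörmander, L. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

Itzykson, C. and Zuber, J.-B. The planar approximation. II. *Journal of Mathematical Physics*, 21:411–421, 1980.

Kawakami, Y., Kuroki, M., and Tian, J. Instrumental variable estimation of average partial causal effects. In *ICML*, PMLR 202, 2023.

Mutný, M., Dereziński, M., and Krause, A. Convergence analysis of block coordinate algorithms with determinantal sampling. In *AISTATS*, 2020.

Nagy, B. and Zemánek, J. A resolvent condition implying power boundedness. *Studia Mathematica*, 134:143–151, 1999.

Newey, W. K. and Powell, J. L. Instrumental variable estimation of nonparametric models. *Econometrica*, 71:1565–1578, 2003.

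Pinkus, A. Spectral properties of totally positive kernels and matrices. In *Total Positivity and Its Applications*. Kluwer, 1996.

Plato, R. On the discrepancy principle for iterative and parametric methods to solve linear ill-posed equations. *Numerische Mathematik*, 75:99–120, 1996.

Platte, R. B. and Driscoll, T. A. Polynomials and potential theory for Gaussian radial basis function interpolation. *SIAM Journal on Numerical Analysis*, 43:750–766, 2005.

Ransford, T. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

Runge, C. Über empirische Funktionen und die Interpolation zwischen äquidistanten Ordinaten. *Zeitschrift für Mathematik und Physik*, 46:224–243, 1901.

Wong, W. H. An equation for the identification of average causal effect in nonlinear models. *Statistica Sinica*, 32:539–545, 2022.

# Appendix

## A. Proofs

Constants $C,c>0$ may depend on the first stage, on $\alpha$, and on fixed auxiliary sets and parameters. We write $\mathrm V(\mathbf a)=\prod_{i<j}(a_j-a_i)$. Let $G$ be the Green function of $\mathbb C\setminus J$ with pole at infinity, extended by zero on $J$. As $r\to\infty$,

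$$d(Cr^b)\sim b\,d(r)\quad(b>0),\qquad \log r\sim d(r)\log d(r).$$

In particular, for all $A,\epsilon>0$ we eventually have $r^{-\epsilon}<e^{-Ad(r)}$. We use the following known results.

**(F1)** A matrix whose minors are all positive has positive eigenvalues. A continuous kernel on $[0,1]^2$ whose minors at interior points are all positive has infinitely many nonzero eigenvalues, all positive (Pinkus, 1996).

**(F2)** Let $F$ be the CDF of $h$, and let $\Gamma(v,x)=F(v\wedge x)\{1-F(v\vee x)\}$. For increasing $n$-tuples, with $v_0=x_0=0$ and $v_{n+1}=x_{n+1}=1$,

$$\det[\Gamma(v_j,x_i)]=\prod_{i=0}^n\big\{F(v_{i+1}\wedge x_{i+1})-F(v_i\vee x_i)\big\}_+ .$$

This is the formula for minors of single-pair kernels (Gantmacher & Krein, 2002).

**(F3)** For $\mathbf a,\mathbf b\in\mathbb C^n$, the Harish-Chandra–Itzykson–Zuber formula (Itzykson & Zuber, 1980) states that

$$\det[e^{a_ib_j}]=\frac{\mathrm V(\mathbf a)\mathrm V(\mathbf b)}{\prod_{j<n}j!}\Psi_n(\mathbf a,\mathbf b),\qquad\Psi_n(\mathbf a,\mathbf b)=\mathbb E\exp\sum_{i,j}a_ib_j|\mathsf u_{ij}|^2,$$

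where $\mathsf u$ is a Haar unitary matrix. Note that $(|\mathsf u_{ij}|^2)$ is doubly stochastic.

**(F4)** A polynomial $p$ of degree at most $n\ge1$ satisfies the inequalities of Nikolskii, Markov, and Bernstein–Walsh:

$$\max_J|p|\le Cn\|p\|_{L^2(J)},\qquad\max_J|p'|\le Cn^2\max_J|p|,\qquad|p|\le e^{nG}\max_J|p|.$$

By Jackson's theorem, every $f\in C^m(J)$ is uniformly within $C_mn^{-m}\|f\|_{C^m}$ of such a polynomial (DeVore & Lorentz, 1993; Ransford, 1995).

**(F5)** Let $W_j$ be subharmonic on $\mathbb C$ and locally uniformly bounded above. Then either $W_j\to-\infty$ locally uniformly, or a subsequence converges in $L^1_{\rm loc}$ to a subharmonic $W$. Along that subsequence, $\limsup W_j=W$ almost everywhere, and $\limsup\max_QW_j\le\max_QW$ for compact $Q$ (Hörmander, 1983, Theorem 4.1.9). An inequality between two subharmonic functions that holds almost everywhere holds everywhere.

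**(F6)** The form $\iint\log|y-y'|\,d\sigma(y)\,d\sigma(y')$ is negative definite on differences $\sigma$ of compactly supported probability measures of finite energy. The maximizer $\nu$ of (3) exists and is unique. The inner integral in (3) is at least $\mathcal E(\nu)$ on the support of $\nu$, and at most $\mathcal E(\nu)$ almost everywhere on $[0,1]$ (Bloom et al., 2017, Proposition 2.2 and its proof, in the variable $S(x)$).

### A.1. Proof of Proposition 3.1

*Proof.* Let $\mathcal G$ be the Hilbert space of complex $g\in L^2(h\,dx)$ with $\int gh=0$, and let $\Pi$ be the orthogonal projection onto it. Define $\iota:L^2[0,1]\to\mathcal G$ by $\iota a=\Pi\int_0^\cdot a$, so that $\|a\|_*=\|\iota a\|_{\mathcal G}$. The adjoint $\iota^*g(v)=\int_v^1gh$ is injective and satisfies $\|\iota^*g\|_\infty\le\|g\|_{\mathcal G}$. The operator $\iota^*\iota$ has kernel $\Gamma$.

Let $g=\iota a$ and $y=\eta(z)$. Before the change of sign, two integrations by parts give

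$$(\mathcal Ka)(z)=-\mathbb E[g(X)|Z=z]=-\frac{y}{M(y)}\int_0^1e^{yS(v)}\iota^*g(v)\,dS(v).$$

With our sign convention, this becomes

$$\mathcal Ka=w\cdot(\mathcal Ba)\circ\eta,\qquad(\mathcal Ba)(y):=\int_0^1e^{yS(v)}(\iota^*\iota a)(v)\,dS(v).\tag{6}$$

The kernel $k$ is continuous, so $\mathcal K$ is compact. If $\mathcal Ka=0$, the entire function $\mathcal Ba$ vanishes. Uniqueness of Laplace transforms then gives $\iota^*\iota a=0$, so $a=0$.

By (6) and the Cauchy–Binet formula for integrals,

$$\det[k(x_i,z_j)]=\prod_jw(z_j)\int_{v_1<\dots<v_n}\det[e^{\eta(z_j)S(v_l)}]\det[\Gamma(v_l,x_i)]\prod_ldS(v_l).\tag{7}$$

By (F2) and (F3), the integrand is nonnegative, and it is positive near $\mathbf v=\mathbf x$. Now (F1) gives parts 2 and 3.

Finally, choose an endpoint $b\in\{0,1\}$ with $w(b)>0$. Then $k(b,x)=0$ for all $x$, while $k(x,b)>0$ for interior $x$. Thus $k$ is not symmetric. Its symmetrization vanishes at $(b,b)$ but not on the whole row $b$, which is impossible for a continuous semi-definite kernel. □

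### A.2. Lemmas on random interpolation

Let $\mathbf x,\mathbf v$ be increasing $n$-tuples in $[0,1]$, and put $y_i=\eta(x_i)$ and $\xi_j=S(v_j)$. Let $c_n>0$ be the integral of

$$\det[e^{y_i\xi_j}]\,\det[\Gamma(v_j,x_i)]\prod_iw(x_i)S'(v_i)$$

over $(\mathbf x,\mathbf v)$. Let $\mathbb P_n,\mathbb E_n$ refer to the probability density obtained by dividing by $c_n$. Let $\mathcal If$ be the unique linear combination of $e^{\xi_1y},\dots,e^{\xi_ny}$ that equals $f$ at $y_1,\dots,y_n$. For $n=0$, put $c_0=1$ and $\mathcal If=0$.

By (7), the Fredholm determinant of $I+s\mathcal K$ is $\Delta(s)=\sum_nc_ns^n$. For continuous $a$ and $\Delta(s)\ne0$, Fredholm's formula for the resolvent reads

$$\Delta(s)\,[(I+s\mathcal K)^{-1}a](z)=\sum_ns^n\int_{x_1<\dots<x_n}\det\begin{pmatrix}a(z)&k(x_j,z)\\a(x_i)&k(x_j,x_i)\end{pmatrix}d\mathbf x .$$

Take $a=w\cdot f\circ\eta$ and expand the last $n$ columns as in (7). The resulting bordered determinant equals $\det[e^{y_i\xi_j}]\,(f-\mathcal If)(\eta(z))$. Hence

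$$(I+s\mathcal K)^{-1}(w\cdot f\circ\eta)=w\cdot(\mathcal R_sf)\circ\eta,\qquad\mathcal R_sf:=\sum_{n\ge0}\frac{c_ns^n}{\Delta(s)}\,\mathbb E_n[f-\mathcal If].\tag{8}$$

We pass from resolvents to iterates by a standard contour argument (cf. Nagy & Zemánek, 1999). Fix $\tau_1$ and $\varphi\in(0,\pi/2)$ with $\max(1,\alpha\lambda_1)<\tau_1<2\cos\varphi$. By Proposition 3.1, $\Delta$ has no zero in

$$\Sigma=\{|\arg s|\le\pi-\varphi\}\cup\{|s|\le\alpha/\tau_1\}.$$

For $t\ge1$, let $\Lambda_t$ be the boundary of $\{|\tau|<1/t\}\cup\{|\tau|<\tau_1,\ |\arg\tau|<\varphi\}$. It surrounds the spectrum of $\alpha\mathcal K$, and $-\alpha/\tau\in\Sigma$ on it. Therefore

$$(I-\alpha\mathcal K)^t=\frac1{2\pi i}\oint_{\Lambda_t}(1-\tau)^t\Big(I-\frac\alpha\tau\mathcal K\Big)^{-1}\frac{d\tau}\tau.\tag{9}$$

Off the inner arc, $|1-\tau|^2\le1-(2\cos\varphi-\tau_1)|\tau|$. Consequently,

$$|1-\tau|^t\le Ce^{-ct|\tau|}\ \text{ on }\Lambda_t,\qquad\oint_{\Lambda_t}|1-\tau|^t\frac{|d\tau|}{|\tau|}\le C.\tag{10}$$

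Define $\mathcal P_tf$ by the integral in (9), with $\mathcal R_{-\alpha/\tau}f$ in place of the resolvent. If $f$ in (4) is continuous, then $e_t=w\cdot(\mathcal P_tf)\circ\eta$.

**Lemma A.1 (Location of the nodes).** *We have $\log c_n=-\frac12n^2\log n+O(n^2)$. For every weak neighborhood $\mathcal N$ of $\nu$, we have $\mathbb P_n(\frac1n\sum_i\delta_{x_i}\notin\mathcal N)\le Ce^{-cn^2}$.*

*Proof.* By (F3), the integrand defining $c_n\prod_{j<n}j!$ equals

$$e^{O(n)}\,\mathrm V(\mathbf y)\mathrm V(\boldsymbol\xi)\det[\Gamma(v_j,x_i)]\prod_iw(x_i).$$

*Upper bound.* By (F2), the determinant is at most one. Where it is nonzero, the empirical CDFs of $\mathbf x$ and $\mathbf v$ differ by at most $1/n$. So if the empirical measures of $\mathbf x$ converge to $\nu'$ along a sequence of such configurations, those of $\mathbf v$ do too. Truncating the logarithm from below and then removing the truncation gives

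$$\limsup\,2n^{-2}\log\{\mathrm V(\mathbf y)\mathrm V(\boldsymbol\xi)\}\le\mathcal E(\nu').$$

Let $\mathcal C$ be a weakly closed set and $b>\max_{\mathcal C}\mathcal E$. By compactness, the configurations with empirical measure in $\mathcal C$ contribute at most $e^{bn^2/2}$ for large $n$.

*Lower bound.* Averaging over $\nu^{\otimes n}$ gives an increasing tuple $\mathbf x^0$ with

$$\log\{\mathrm V(\eta(\mathbf x^0))\mathrm V(S(\mathbf x^0))\}\ge\tbinom n2\mathcal E(\nu).$$

Let $\delta=1/\{3n(n+1)\}$, and restrict $x_i$ and $v_i$ to within $\delta$ of $(1-1/n)x_i^0+3i\delta$. Then every factor in (F2), and every $w(x_i)$, is at least $c\delta$. For $i<j$, both $x_j-x_i$ and $v_j-v_i$ are at least $(1-1/n)(x^0_j-x^0_i)$.

Each point has moved by $O(1/n)$, and the logarithms of the difference quotients of $\eta$ and $S$ are Lipschitz. The two Vandermonde products therefore lose at most a factor $e^{O(n)}$. The restricted set has volume $(2\delta)^{2n}$, so

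$$c_n\prod_{j<n}j!\ge\exp\{n^2\mathcal E(\nu)/2-O(n\log n)\}.$$

Both claims follow. For the first, use $\log\prod_{j<n}j!=\frac12n^2\log n+O(n^2)$. For the second, $\mathcal E$ is upper semicontinuous and $\nu$ is its only maximizer. □

**Lemma A.2 (Number of nodes).** *For $r>0$, let $\pi_r(n)=c_nr^n/\Delta(r)$ and $d=d(r)$. For all $\epsilon>0$ and $A\ge1$, and all large $r$,*

$$\sum_{|n-d|>\epsilon d}A^n\pi_r(n)\le e^{-d^2}.$$

*Moreover, $\Delta(|s|)/|\Delta(s)|\le e^{o(d(|s|))}$ as $s\to\infty$ in $\Sigma$.*

*Proof.* By Lemma A.1, uniformly over $n=bd$ with $0\le b\le4$,

$$\log(c_nr^n)=\{b-b^2/2+o(1)\}\,d^2\log d.$$

For $n>4d$, we have $\log(c_nr^n)\le-\frac18n^2\log n$. The function $b-b^2/2$ has its unique maximum at $b=1$, which proves the first claim. In particular, the mean $\bar n(r)$ of $\pi_r$ satisfies $\bar n(r)\sim d(r)$.

The entire function $\Delta$ has order zero, so $\Delta(s)=\prod_j(1+s\lambda_j)$ and $\bar n(r)=\sum_jr\lambda_j/(1+r\lambda_j)$. For $a\ge0$ and $|\psi|\le\pi-\varphi$,

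$$\frac{(1+a)^2}{|1+ae^{i\psi}|^2}=1+\frac{2a(1-\cos\psi)}{|1+ae^{i\psi}|^2}\le1+\frac{Ca}{(1+a)(1+2a)}.$$

Put $r=|s|$ and $a=r\lambda_j$, take logarithms, and sum over $j$. This gives

$$\log\frac{\Delta(r)}{|\Delta(s)|}\le C\{\bar n(2r)-\bar n(r)\}=o(d(r)).\qquad\square$$

In the next two lemmas, $f$ is holomorphic on an open set $O\supset J$, and $Q\subset O$ is compact. The cycle $\gamma\subset O\setminus(J\cup Q)$ has winding number one on $J\cup Q$ and zero outside $O$. The constants do not depend on $f$.

**Lemma A.3 (Interpolation error).** *Let $\omega(y)=\prod_i(y-y_i)$. For all nodes and exponents as above, and all $y\in Q$,*

$$|f(y)-\mathcal If(y)|\le Ce^{C\sqrt n}\,|\omega(y)|\max_\gamma|f/\omega|.$$

*Proof.* The case $n=0$ is Cauchy's formula, so let $n\ge1$. Choose $R\ge1$ with $J,Q,\gamma\subset\{|y|<R\}$.

First take the function $e^{\xi y}$ with $\xi\in\mathbb C$. Its interpolation error is a ratio of determinants. By (F3), this ratio has modulus

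$$\frac{|\omega(y)|\prod_j|\xi-\xi_j|}{n!}\cdot\frac{|\Psi_{n+1}((\xi,\boldsymbol\xi),(y,\mathbf y))|}{\Psi_n(\boldsymbol\xi,\mathbf y)}.$$

Replacing $\xi$ by $0$ and then $y$ by $-R$ changes the exponent in $\Psi_{n+1}$ by at most $R|\xi|+2R$.

Now consider the lower $n\times n$ corner of $\mathsf u\,\mathrm{diag}(-R,\mathbf y)\,\mathsf u^*$. Its law is unitarily invariant, and its ordered eigenvalues satisfy $y_i'\le y_i$ by Cauchy interlacing. Since $\xi_j\ge0$,

$$\Psi_{n+1}((0,\boldsymbol\xi),(-R,\mathbf y))=\mathbb E\,\Psi_n(\boldsymbol\xi,\mathbf y')\le\Psi_n(\boldsymbol\xi,\mathbf y).$$

The error for $e^{\xi y}$ is therefore at most $|\omega(y)|(|\xi|+1)^ne^{R|\xi|+2R}/n!$. Cauchy's estimate in $\xi$ on the circle $|\xi|=\sqrt n$ gives

$$|y^l-\mathcal I[y^l]|\le Ce^{C\sqrt n}\,\frac{l!}{n!}\,n^{(n-l)/2}\,|\omega(y)|.\tag{11}$$

Let $p$ be the polynomial of degree less than $n$ that interpolates $f$ at the nodes. Hermite's formulas are

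$$f(y)-p(y)=\frac{\omega(y)}{2\pi i}\oint_\gamma\frac{f(\zeta)\,d\zeta}{\omega(\zeta)(\zeta-y)},\qquad p(y)=\frac1{2\pi i}\oint_\gamma\frac{f(\zeta)}{\omega(\zeta)}\,\frac{\omega(\zeta)-\omega(y)}{\zeta-y}\,d\zeta.$$

The first gives the required bound for $f-p$. In the second, the last quotient equals $\sum_j\prod_{i<j}(y-y_i)\prod_{i>j}(\zeta-y_i)$, whose coefficients in $y$ are dominated by those of $n(y+2R)^{n-1}$. By (11), $|p-\mathcal Ip|$ is at most $Ce^{C\sqrt n}|\omega(y)|\max_\gamma|f/\omega|$ times

$$\sum_{l<n}n\binom{n-1}l(2R)^{n-1-l}\frac{l!}{n!}n^{(n-l)/2}\le\sqrt n\,e^{2R\sqrt n}.$$

Since $\mathcal If=\mathcal Ip$, the lemma follows. □

Lemmas A.1 and A.3 show that the series in (8) converges locally uniformly on $O$. Thus $\mathcal R_sf$ and $\mathcal P_tf$ are holomorphic there.

**Lemma A.4 (Upper bounds).** *Let $b>\max_QU-\min_\gamma U$. For all $s\in\Sigma$ and $t\ge1$,*

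$$\max_Q|\mathcal R_sf|\le Ce^{b\,d(|s|)}\max_\gamma|f|,\qquad\max_Q|\mathcal P_tf|\le Ce^{b\,d(t)}\max_\gamma|f|.$$

*Proof.* Choose $b'<b$ satisfying the same strict inequality. Let $U_{\nu'}$ be the function $U$ with $\nu'$ in place of $\nu$. The map $\nu'\mapsto\max_QU_{\nu'}-\min_\gamma U_{\nu'}$ is bounded above and upper semicontinuous, so it is less than $b'$ near $\nu$. For the empirical measure of $\mathbf x$, we have $nU_{\nu'}=\log|\omega|$. Lemmas A.1 and A.3 give

$$\mathbb E_n\max_Q|f-\mathcal If|\le Ce^{b'n+C\sqrt n}\max_\gamma|f|.$$

By (8) and Lemma A.2, $\max_Q|\mathcal R_sf|\le e^{(b'+o(1))d(|s|)}\max_\gamma|f|$ as $s\to\infty$ in $\Sigma$. On bounded parts of $\Sigma$, $\Delta$ is bounded away from zero. This proves the first bound.

For the second, insert the first bound, with a slightly smaller $b$, into the integral defining $\mathcal P_t$, and use (10). Where $|\tau|\le t^{\epsilon-1}$, the ratio $d(\alpha/|\tau|)/d(t)$ lies between $1-\epsilon-o(1)$ and $1+o(1)$. The rest of $\Lambda_t$ contributes at most $\exp\{-ct^\epsilon+O(d(t))\}\max_\gamma|f|$. Take $\epsilon$ small. □

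For $b\in C^1[0,1]$, we have $\iota(ba)=\mathcal M_b\,\iota a$, where

$$\mathcal M_bg=\Pi\Big(bg-\int_0^\cdot b'g\Big).\tag{12}$$

Thus multiplication by $b$ is bounded for $\|\cdot\|_*$.

**Lemma A.5 (Growth).** *Fix $R\ge1$ with $J\subset(-R,R)$. For $a\in L^2$ and $n\ge1$, let $L=\|\mathcal Ka\|_*+R^n\|a\|_*/n!$. Then*

$$\|\mathcal Ka\|_\infty\le Cn^3L,\qquad|\mathcal Ba(y)|\le Cn^5e^{nG(y)}L\quad(|y|\le R).$$

*Proof.* Let $q$ be the Taylor polynomial of $\mathcal Ba$ at $0$ of degree $n-1$. By (6), $|\mathcal Ba-q|\le e^RR^n\|a\|_*/n!$ on $|y|\le R$. Hence $\|w\cdot q\circ\eta\|_*\le CL$.

Multiply this function by $\eta'M(\eta)$ and use (12). We find that some antiderivative of $yq(y)$ has $L^2(J)$ norm at most $CL$. By (F4), $\max_J|yq|\le Cn^3L$, which gives the first bound.

If $0\notin J$, then $\max_J|q|\le C\max_J|yq|$. If $0\in J$, then $\max_J|q|\le\max_J|(yq)'|$. In both cases $\max_J|q|\le Cn^5L$, and the Bernstein–Walsh inequality gives the second bound. □

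We will take $n=\lceil(1+\epsilon)d(r)\rceil$, for which

$$rR^n/n!=r^{-\epsilon+o(1)}.\tag{13}$$

### A.3. Proof of Theorem 3.2

First, we show that a bound on the iterates forces analytic continuation.

**Lemma A.6.** *Let $\kappa\ge0$. If $\|e_t\|_*\le Ce^{-\kappa d(t)}$ for all $t$, then $\rho(f)\ge U^*+\kappa$.*

*Proof.* **Step 1: Abel means.** For $s>0$ and $\beta=s/(s+\alpha)$, put

$$r_s=(I+s\mathcal K)^{-1}e_0=(1-\beta)\sum_{t\ge0}\beta^te_t.$$

The series converges because $I-\alpha\mathcal K$ has spectral radius one. The terms with $t\le s^{1-\epsilon}$ have total weight $O(s^{-\epsilon})$. Hence $\|r_s\|_*\le C$ and $\|r_s\|_*\le e^{-(\kappa+o(1))d(s)}$.

Define the entire functions $\Phi_s=s\mathcal Br_s$ and $u_s=\Phi_{2s}-\Phi_s$. By (6),

$$w\cdot\Phi_s\circ\eta=e_0-r_s,\qquad w\cdot u_s\circ\eta=r_s-r_{2s}.\tag{14}$$

Apply Lemma A.5 and (13) to $a=sr_s$ and to $a=2sr_{2s}-sr_s$. Locally uniformly on $\mathbb C$, we obtain

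$$|\Phi_s|\le e^{O(d(s))},\qquad W_s:=\frac{\log|u_s|}{d(s)}\le G-\kappa+o(1).\tag{15}$$

**Step 2: The profile of the increments.** Let a subharmonic function $W$ be the $L^1_{\rm loc}$ limit of $W_s$ along a sequence $s\to\infty$. We claim that $W-U$ is constant.

Fix $\rho$ so large that $\gamma=\{U=\rho\}$ is a smooth Jordan curve around $J$. Let $\sigma=s^{1-\epsilon}$ with $0<\epsilon<1$. By (6) and (14),

$$(I+\sigma\mathcal K)(r_s-r_{2s})=w\cdot\tilde u_s\circ\eta,\qquad\tilde u_s=u_s+\sigma\Big(\frac{\Phi_s}s-\frac{\Phi_{2s}}{2s}\Big).$$

Thus $u_s=\mathcal R_\sigma\tilde u_s$ on the interior of $J$, and hence on $\mathbb C$. Let $y\notin J$ lie inside $\gamma$, and let $b>U(y)-\rho$. Lemma A.4 and (15) give

$$|u_s(y)|\le Ce^{b\,d(\sigma)}\big(\max_\gamma|u_s|+s^{-\epsilon/2}\big).$$

By (F5), $\limsup W_s(y)\le(1-\epsilon)b+\max_\gamma W$ along the sequence. Let $\epsilon\downarrow0$ and $b\downarrow U(y)-\rho$. It follows that

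$$W-U\le\max_\gamma(W-U)$$

inside $\gamma$ and off $J$, first almost everywhere and then everywhere.

The function $W-U$ is subharmonic on $\mathbb C\setminus J$. It is bounded above near infinity, because $W\le G-\kappa$. It therefore extends subharmonically to the connected set $(\mathbb C\cup\{\infty\})\setminus J$. By the last display, its supremum is attained on or outside $\gamma$. The maximum principle shows that it equals a constant $c_*$. Since $J$ has area zero, $W=U+c_*$ on all of $\mathbb C$.

On $J$ we have $G=0$, so $U^*+c_*\le-\kappa$. This holds for every subsequential limit $W$. By (F5), for every compact $Q$,

$$\limsup_{s\to\infty}\ \max_QW_s\le\max_QU-U^*-\kappa.\tag{16}$$

**Step 3: Analytic continuation.** If $Q\subset D_{U^*+\kappa}$, the right side of (16) is negative. Since $\sum_je^{-c\,d(2^j)}<\infty$ for every $c>0$, the functions $\Phi_{2^j}$ converge locally uniformly on $D_{U^*+\kappa}$ to a holomorphic function $\Phi$.

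It remains to identify $\Phi$. The family $\iota r_s$ is bounded in $\mathcal G$. Any weak limit point $g$ as $s\to\infty$ satisfies

$$\int e^{yS}\iota^*g\,dS=\lim\Phi_s(y)/s=0\quad\text{for all }y,$$

so $g=0$. Thus $r_s=(\iota r_s)'\to0$ in the sense of distributions on $(0,1)$. By (14), $f=\Phi$ almost everywhere on $J\cap D_{U^*+\kappa}$. □

*Proof of Theorem 3.2.* **Part 2** is Lemma A.6 with $\kappa=0$.

**Part 1.** Let $U^*<\rho'<\rho<\rho(f)$. The set $\{U\le\rho'\}$ is compact, because it contains a neighborhood of $J$ and $U$ is continuous off $J$. Choose a cycle $\gamma$ that surrounds this set within $D_\rho$. Lemma A.4 with $Q=J$ gives

$$\limsup_t\ \log\|e_t\|_\infty/d(t)\le U^*-\rho'.$$

Let $\rho'\uparrow\rho(f)$ to obtain the upper bound. Conversely, suppose that $\limsup\log\|e_t\|_*/d(t)<U^*-\rho(f)$. Then Lemma A.6 applies with some $\kappa>\rho(f)-U^*$, a contradiction. Since $\|\cdot\|_*\le\|\cdot\|_\infty$, the formula holds for both norms.

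**Part 3.** Let $O$ be the complement of the poles. Let $\gamma$ consist of a large circle and small negatively oriented circles around the poles. By Lemma A.4, for every compact $Q\subset O$,

$$\limsup_t\ d(t)^{-1}\log\max_Q|\mathcal P_tf|\le\max_QU-U(\zeta).\tag{17}$$

Taking $Q=J$ gives the upper bound.

For the lower bound, let $a_t=\alpha\sum_{j<t}e_j$. Then $\mathcal Ka_t=e_0-e_t$, and so $\mathcal P_tf=f-\mathcal Ba_t$ on $O$. Let $p$ be the monic polynomial whose zeros are the poles of $f$, with multiplicity. The function $p\,\mathcal P_tf$ is entire, and its value at $\zeta$ is a nonzero constant independent of $t$. Put

$$W_t=d(t)^{-1}\log|p\,\mathcal P_tf|.$$

Then $W_t(\zeta)\to0$. By (17) and the maximum principle, the functions $W_t$ are locally uniformly bounded above.

Let $\ell=\liminf_t\log(1+\|e_t\|_*)/d(t)$. By (F5), some sequence attaining $\ell$ has $W_t\to W$ in $L^1_{\rm loc}$, with $W(\zeta)\ge0$. By (17), $W\le U-U(\zeta)$. Thus $W-U$ attains its maximum on $\mathbb C\setminus J$ at $\zeta$, and $W=U-U(\zeta)$ everywhere.

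On the other hand, the upper bound gives $\|a_t\|_*\le te^{O(d(t))}$. Lemma A.5 and (13) then give $W\le G+\ell$. Evaluating on $J$ yields $\ell\ge U^*-U(\zeta)>0$, which proves the lower bound. □

### A.4. Proof of Proposition 4.1

*Proof.* Split (3) into the quadratic forms $\mathcal E_S+\mathcal E_\eta$. Let $\nu_S$ and $\nu_\eta$ be the measures that $S$ and $\eta$ carry to the arcsine laws of $[0,1]$ and $J$. Comparing CDFs shows that $\nu_S=\nu_\eta$ if and only if the first stage is aligned. An arcsine law has constant potential on its interval. Hence, for probability measures $\nu'$ of finite energy,

$$\mathcal E(\nu')=\mathrm{const}+\mathcal E_S(\nu'-\nu_S)+\mathcal E_\eta(\nu'-\nu_\eta).\tag{18}$$

If the first stage is aligned, (F6) gives $\nu=\nu_\eta$. Then $U=U^*+G$, and the Runge region is empty.

Conversely, suppose that the Runge region misses $J$, so that $U$ is constant on $J$. Then $\mathcal E_\eta(\nu-\nu_\eta)=0$, so $\nu=\nu_\eta$. Along $\nu_\eta+\epsilon(\nu_S-\nu_\eta)$, the right derivative of (18) at $\epsilon=0$ is $-2\mathcal E_S(\nu_\eta-\nu_S)$. This is positive unless $\nu_\eta=\nu_S$. Since $\nu$ is the maximizer, the first stage is aligned.

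Now let $S,\eta$ be real-analytic, and suppose that the closed set $\{x:U(\eta(x))=U^*\}$ has positive measure. Put

$$U_S(x)=\int\log|S(x)-S(x')|\,d\nu(x').$$

The function $U\circ\eta-U_S$ is real-analytic on $[0,1]$, since it integrates the logarithm of a ratio of positive analytic difference quotients.

On each real interval outside $\eta(\operatorname{supp}\nu)$, $U$ is strictly concave. So only countably many points of the level set lie outside $\operatorname{supp}\nu$. By (F6), $U\circ\eta-U_S=2U^*-\mathcal E(\nu)$ on a set of positive measure, and hence everywhere. Using (F6) again, $U\ge U^*$ on $\eta(\operatorname{supp}\nu)$.

A lower bound for a potential on its support holds on all of $\mathbb C$ (Ransford, 1995, Theorem 3.1.4). The Runge region is therefore empty, and the first stage is aligned. □

### A.5. Proof of Theorem 4.2

*Proof.* **Factorization.** Let $q=e^{\beta_0S}S'$ and $b=w/q$. Since $z_0$ is exterior, $b$ is smooth and positive on $[0,1]$. Let $E$ be the operator with kernel $q(z)q(v)e^{\beta_1S(z)S(v)}$. As $\beta_1>0$,

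$$\langle Ea,a\rangle=\sum_j\frac{\beta_1^j}{j!}\Big|\int aqS^j\Big|^2>0\qquad(a\ne0).$$

Thus $A=\iota E\iota^*$ is compact, positive, and injective on $\mathcal G$. By (6) and (12), $\mathcal K=bE\iota^*\iota$ and $\iota\mathcal K=\tilde{\mathcal K}\iota$, where

$$\tilde{\mathcal K}=\iota\,bE\iota^*=\mathcal M_bA.$$

The operators $\mathcal K$ and $\tilde{\mathcal K}$ are products of the same two factors in opposite orders, so they have the same nonzero eigenvalues. Also, $\mathcal M_b$ has inverse $\mathcal M_{1/b}$.

**Resolvent bound.** We claim that $(I+s\tilde{\mathcal K})^{-1}$ is bounded uniformly over $s\in\Sigma$. This holds on bounded parts of $\Sigma$ by continuity. If the claim failed, there would be $s_j\to\infty$ in $\Sigma$ and unit vectors $g_j\in\mathcal G$ with

$$\mathcal M_{1/b}\,g_j+s_jAg_j\to0.$$

Then $Ag_j\to0$, so $g_j\to0$ weakly, because $A$ is injective. The integral term in (12) is a compact operator and therefore tends to zero on $g_j$. Taking the inner product with $g_j$ gives

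$$\int|g_j|^2\,\frac hb\,dx+s_j\langle Ag_j,g_j\rangle\to0.$$

The first term is at least $1/\max b$, and the second lies in the sector $|\arg s|\le\pi-\varphi$. Their sum has modulus at least $\sin\varphi/\max b$, a contradiction.

**Convergence in $\|\cdot\|_*$.** Formula (9) holds for $\tilde{\mathcal K}$. By (10), the powers of $I-\alpha\tilde{\mathcal K}$ are uniformly bounded. Inserting a factor $\tau$ in (9) gives $\|(I-\alpha\tilde{\mathcal K})^t\tilde{\mathcal K}\|\le C/t$. The range of $\tilde{\mathcal K}=\mathcal M_bA$ is dense, so the powers tend strongly to zero. Hence $\|e_t\|_*\le C\|e_0\|_*$ and $\|e_t\|_*\to0$.

**Uniform convergence.** We have $e_0-e_t=\mathcal Ka_t$, where $a_t=\alpha\sum_{j<t}e_j$ satisfies $\|a_t\|_*\le Ct\|e_0\|_*$. Lemma A.5 with $n=\lceil2d(t)\rceil$ gives

$$\|(I-\alpha\mathcal K)^t\|_{L^\infty\to L^\infty}\le C\,d(t)^3.\tag{19}$$

Now let $e_0\in C^m$, so that $\|f\|_{C^m}\le C\|e_0\|_{C^m}$. By (F4), there is a polynomial $p$ of degree at most $d(t)/2$ with $\max_J|f-p|\le Cd(t)^{-m}\|e_0\|_{C^m}$. By (19), $f-p$ contributes at most $Cd(t)^{3-m}\|e_0\|_{C^m}$ to $\|e_t\|_\infty$.

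For $p$, recall that $U=U^*+G$. Apply Lemma A.4 with $Q=J$, $\gamma=\{G=1\}$, and exponent $-3/4$. With the Bernstein–Walsh inequality, this gives

$$\max_J|\mathcal P_tp|\le Ce^{-3d(t)/4}e^{d(t)/2}\max_J|p|\le Ce^{-d(t)/4}\|e_0\|_{C^m}.$$

Adding the two contributions completes the proof. □

### A.6. Proofs of Theorem 4.3 and Corollary 4.4

*Proof.* By Proposition 4.1, there is a point $\bar y\in J\cap D_{U^*}$. For small $\delta>0$, the points $\bar y\pm i\delta$ also lie in $D_{U^*}$. Take Runge's function

$$f(y)=\frac1{(y-\bar y)^2+\delta^2}.$$

Then $e_0=w\cdot f\circ\eta$ is smooth, and Theorem 3.2(3) gives $\|e_t\|_*\to\infty$. This proves part 1.

If the errors are bounded, Lemma A.6 shows that $f$ agrees almost everywhere with a holomorphic function on $J\cap D_{U^*}$. Part 2 follows from Proposition 4.1 and (4).

In Corollary 4.4, statement 1 implies 2 and 3 by Theorem 4.2. Each of these implies 4, and 4 implies 1 by Theorem 4.3(1). □

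### A.7. Proof of Corollary 4.5

*Proof.* Let $\hat{\mathcal K}$ have kernel $\hat k$. Subtracting the two recursions gives

$$\hat\theta_t-\theta_t=\alpha\sum_{j<t}(I-\alpha\mathcal K)^{t-1-j}\{\hat\mu-\mu-(\hat{\mathcal K}-\mathcal K)\hat\theta_j\}.$$

The functions $\theta_j$ are uniformly bounded by Theorem 4.2. Let $B=\max_{j\le t}\|\hat\theta_j-\theta_j\|_\infty$. By (19),

$$B\le t\,d(t)^3\,O_P(N^{-c})\,(1+B).$$

For $t=\lceil N^{c/2}\rceil$, this gives $B=O_P(N^{-c/2}d(t)^3)$. That is negligible compared with the bound $Cd(t)^{3-m}$ of Theorem 4.2, and $d(t)\sim(c/2)\log N/\log\log N$. □

### A.8. Proof of equation (5)

*Proof.* Here $S(x)=x$, and $|\eta(x)-\eta(x')|$ is a constant multiple of $|x-x'|/\{(1+x)(1+x')\}$. Thus $\mathcal E_S=\mathcal E_\eta$ on measures of total mass zero, and (18) gives $\nu=(\nu_S+\nu_\eta)/2$.

Write $(3x-1)/(x+1)=\cos\vartheta$ with $\vartheta\in[0,\pi]$. Under $\nu_\eta$, $\vartheta$ is uniform. Under $\nu_S$, its density with respect to the uniform law is

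$$\frac{\sqrt8}{3-\cos\vartheta}=1+2\sum_{j\ge1}r^j\cos j\vartheta.$$

So $\int\cos j\vartheta\,d\nu=r^j/2$ for $j\ge1$. For $\chi=(u+u^{-1})/2$ and $|u|>1$,

$$\log|\chi-\cos\vartheta|=\log\frac{|u|}2-2\operatorname{Re}\sum_{j\ge1}\frac{\cos j\vartheta}{j\,u^j}.$$

Integrating against $\nu$ gives $\log|u-r|-\log2$. Since $\vartheta$ has a bounded density, the potential is continuous, and the formula extends to $|u|=1$. Its maximum there is attained at $u=-1$, which proves (5).

A real point $u\ge1$ lies in the Runge region exactly when $u<1+2r$. Substituting $u=1+2r$ into $z=(1+\chi)/(3-\chi)$ gives $z^*=(8\sqrt2-4)/7$. □
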